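# A Monte-Carlo Quadrature of Optimal Order Whose Exponential Moments Never Exceed Those of Simple Monte-Carlo

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A=[0,1]^k$, and suppose that $I=\int_A f$ is to be estimated by averaging $f$ over $N$ random points $x_1,\dots,x_N$. In simple Monte-Carlo the points are independent and uniform, and the standard deviation of their average $J$ is of order $N^{-1/2}$. Haber [1] cut $A$ into $N$ congruent cubes and drew one point in each. He showed that the resulting average $J''$ satisfies $\sigma(J'')\le\sigma(J)$ for every $f\in L^2$, and that for continuously differentiable $f$

$$\sigma(J'')\sim\Big(\frac1{12}\int_A|\nabla f|^2\Big)^{1/2}N^{-1/2-1/k}.$$

Behind the first result lies a much stronger property. By the inequality of the arithmetic and geometric means, Haber's points satisfy

$$\mathbf E\prod_{i=1}^N g(x_i)\le\Big(\int_A g\Big)^N\qquad\text{for every measurable }g\ge0.\tag{1}$$

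We call a rule satisfying (1) *dominated*. (For finite spaces the property is studied in [2], under the name of entropic independence.) Taking $g=e^{\lambda f}$ shows that no exponential moment of a dominated estimate exceeds that of $J$. The Chernoff, Hoeffding and Bernstein confidence bounds for simple Monte-Carlo therefore hold for it with the same constants, however rough the integrand. Taking $g$ to be an indicator shows that the points miss a set $B$ with probability at most $(1-|B|)^N$.

Haber's exponent has been improved many times, but without this guarantee. For integrands with $s$ bounded derivatives, no randomized method has worst-case error of smaller order than $N^{-1/2-s/k}$ (Bakhvalov [3]). Unbiased rules of this order were given by Haber [4] and by Chopin and Gerber [5], and one weighted rule of Krieg and Novak [6] attains it for all $s>k/2$. Optimal confidence bounds for smooth integrands are found in [7], [8]. Scrambled nets [9], [10] have equal weights and variance at most a constant times $\sigma^2(J)$, but the constant in general exceeds 1 [11]. Sharper comparisons for restricted classes of integrands are in [12], [13]. We know of no dominated rule with a better exponent than Haber's. The usual way of raising the order, which is to integrate polynomials exactly, is in fact closed: no dominated rule is exact for even one nonconstant polynomial (Theorem 4).

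In this paper we construct, for every $k$ and $N$, a dominated rule whose equally weighted average $J^*$ satisfies

$$\sigma(J^*)\le C_{s,k}\,\|f\|_s\,N^{-1/2-s/k}$$

for all integers $s\ge1$ simultaneously, where $\|f\|_s$ is the norm of the Sobolev space $H^s(A)$. No periodicity is assumed. For $f\in C^s(A)$ the error has Gaussian tails on the same scale. For each nonconstant $f\in C^1(A)$, the setting of Haber's theorem, $\sigma(J^*)/\sigma(J'')\to0$. The last step of the construction is an existence argument; Section 5 describes an explicit version for $s\le1+k/2$.

The method is stratified sampling in which the error made in each region is passed on to regions not yet sampled. This is the idea of sigma-delta quantization [14]. Feedback has also been used to lower the discrepancy of random samples [15], [16]. What is new here is that the feedback can be arranged so as to preserve (1).

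**2. The Procedure.** We write $\rho(f)$ for $\int f\,d\rho$, $|v|$ for the Euclidean norm, and $\|x\|$ for the maximum norm. The $L^2$ norm and the supremum norm of the derivatives of order $s$ are $|f|_s$ and $|f|_{s,\infty}$. The norms $\|f\|_s$ and $\|f\|_{s,\infty}$ include the lower orders. A further subscript gives the region when it is not $A$. The letters $c,C$ denote positive constants depending only on $k$ and on their subscripts.

There are two integer parameters. The first, $b$, depends only on $k$ and is fixed in Section 3; until then no constant depends on it. The second is a degree $r$. We describe the procedure for $N\ge N_0(r)$, where $N_0$ is a strictly increasing function, depending on $k$, that is large enough for all requirements marked "for large $N$". Given $N$, we use the largest $r$ with $N_0(r)\le N$, so that $r\to\infty$ with $N$. For $N<N_0(1)$ we use simple Monte-Carlo. Arbitrary choices are made by a fixed measurable rule.

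*Slicing.* Let $\rho$ be a measure on a box, with integer mass $w\ge j^k$ and with a density that varies by a factor of at most $\kappa$. Write $w$ as a sum of $j$ integers, as nearly equal as possible, and cut the box across the first axis into slabs having these masses. Treat each slab in the same way along the second axis, and so on. This yields $j^k$ boxes of mass $\lfloor w/j^k\rfloor$ or $\lceil w/j^k\rceil$. Their edges are between $1/(2\kappa j)$ and $2\kappa/j$ times those of the original box.

*Paired samples.* Let $\rho$ be a measure of integer mass $w\ge2$ on any space, and put $\bar\rho=\rho/w$. Let $\Phi$ be a vector function with $|\Phi|\le1$ and $\bar\rho(\Phi)=0$. A *paired sample* from $(\rho,\Phi)$ consists of $w$ points with joint density $1-\Phi(x_1)\cdot\Phi(x_2)$ relative to $\bar\rho^{\,w}$. This is a density of the familiar Sarmanov type, and each point has law $\bar\rho$.

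*Cells.* Put $q=\lfloor (N/(3b^k))^{1/k}\rfloor$ and dilate $A$ to $\Omega=[0,q]^k$, keeping the same letters for functions. Slice the uniform measure of mass $N$ on $\Omega$ into $q^k$ *cells* $Q_t$, with centers $y_t$. Their edges lie between $1/2$ and $2$, and their masses are integers between $3b^k$ and $3(2b)^k$. Choose $z$ uniformly in $\Omega$, and number the cells in order of decreasing $\|y_t-z\|$. Put $U(y,R)=\{x\in\Omega:\|x-y\|\le R\}$. For $y\in\Omega$ and $R\le q$ this is a box with edges between $R$ and $2R$.

For each pair $a=(t,j)$, $1\le j\le k$, the *control* $d_a$ is the signed measure on $Q_t$ with density

$$\psi_a(x)=\frac{12\,(x^j-y_t^j)}{l^2\,|Q_t|},$$

where $l$ is the $j$th edge of $Q_t$. Then $d_a(1)=0$ and $|\psi_a|\le C$. Integration by parts shows that $d_a(f)$ is the mean of $\partial f/\partial x^j$ with respect to a probability density on $Q_t$ bounded by $C$. The next lemma says that the controls of later cells predict a smooth function on $Q_t$, up to a constant.

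**LEMMA 1.** *There are numbers $1\le R_1<R_2<\cdots$, depending only on $k$, with the following property. Let $q\ge3R_r$. Call $Q_t$ outer if $\|y_t-z\|\ge2R_r$, and inner otherwise. For each outer cell $Q_t$ and each control $d_a$ of a later cell there is a function $h_{ta}$ on $Q_t$, with Lipschitz constant $L_{ta}$, such that*

$$\sum_aL_{ta}\le C,\qquad\sum_tL_{ta}\le C,\tag{2}$$

*and such that for $1\le s\le r$ the functions $f_t=f-\sum_ad_a(f)h_{ta}$ satisfy*

$$\sum_{t\text{ outer}}\min_{\alpha\in\mathbb R}\int_{Q_t}(f_t-\alpha)^2\le C_s|f|_{s,\Omega}^2,\qquad \operatorname*{osc}_{Q_t}f_t\le C_s|f|_{s,\infty,\Omega}.\tag{3}$$

*The reserve.* The inner cells have too few successors. Their errors will be cancelled by a closing group of points, supplied by a second lemma. Both lemmas are proved at the end of Section 3. Let $D$ be the number of nonconstant monomials of degree at most $r$.

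**LEMMA 2.** *Let $0<\kappa\le1$. Let $m$ be an integer, sufficiently large in terms of $k,r,\kappa$, and put $n=m^{3D+4}$ and $\tau=e^{-\sqrt m/4}$. Let $\mu$ be a probability measure on $[-1/\kappa,1/\kappa]^k$ that is at least $\kappa$ times Lebesgue measure on $[0,1]^k$. Then there are $n$ random points in the support of $\mu$ such that*

$$\mathbf E\prod g(x_i)\le e^{\tau+n\mu(g-1)}\quad\text{for all }g\ge0,$$

*and, with probability one, $|\sum P(x_i)-n\mu(P)|\le\tau$ for every monomial $P$ of degree at most $r$.*

We take $m=\lceil(\log N)^4\rceil$, with $n$ and $\tau$ as in the lemma. Thus $\tau$ tends to zero faster than any power of $1/N$, and $n^{2r+2}\le N$ for large $N$. By comparison of volumes, for large $N$ the last $n$ cells lie in a box $U_*=U(z,Cn^{1/k})$, cover a cube of edge $cn^{1/k}$, and include all the inner cells.

From each of these $n$ cells remove one unit of mass, spread uniformly, and call the sum of the removed measures $\mu_*$. For every $t$, let $\mu_t$ be the uniform measure remaining on $Q_t$. Its mass is an integer not less than $2b^k$.

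Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis, in $L^2(\mu_*/n)$, of the polynomials of degree at most $r$ with mean zero. By scaling and the equivalence of norms on polynomials, there is $\beta=\beta(k,r)$ such that $|\phi|\le\beta$ and $|\nabla\phi_i|\le\beta n^{-1/k}$ on $U_*$. We adjoin $D$ further controls $a=(*,i)$ by setting

$$d_a=\frac{\phi_i}{\beta n}\,\mu_*,\qquad h_{ta}=\beta\phi_i\quad(t\text{ inner}).$$

All $h_{ta}$ not yet defined are zero. There are at most $CR_r^k$ inner cells, and the new Lipschitz constants are at most $\beta^2n^{-1/k}$. So for large $N$, (2) still holds with $C$ depending only on $k$.

Finally, put $G=\lfloor\tau^{-1/(5k)}\rfloor$ and divide $\Omega$ into $H=G^k$ congruent cubes, called *pixels*, numbered so that consecutive ones share a face. Let $e(x)\in\mathbb R^H$ be the coordinate unit vector indexed by the pixel containing $x$. On $Q_t$ define the vector function with three blocks

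$$V_t=\big((\psi_{(t,j)})_{j\le k},\ \phi/\beta,\ e\big),$$

the middle block being present only in the last $n$ cells. Then $|V_t|\le C$.

*Sampling.* We treat the cells in order. At stage $t$ we form a target measure $\rho_t$, draw a set $X_t$ of points, and record the error $\xi_t=\sum_{x\in X_t}\delta_x-\rho_t$. The target is

$$\rho_t=\mu_t-\sum_{j=1}^k\theta_{(t,j)}d_{(t,j)},\qquad\text{where}\quad\theta_a=\sum_{t'}\xi_{t'}(h_{t'a}).\tag{4}$$

It depends only on earlier stages and has the same mass as $\mu_t$. We shall see in a moment that $\frac12\mu_t\le\rho_t\le\frac32\mu_t$.

Slice $\rho_t$ into $b^k$ *strata*. They have integer masses between $2$ and $C$, and diameters at most $C/b$. With $\rho_t'$ the density of $\rho_t$, put

$$W_t=\big((b\,L_{ta}^{-1/2}h_{ta})_{a:\,L_{ta}>0},\ \ b^kV_t/\rho_t'\big).$$

By (2), and because $\rho_t'\ge cb^k$, the values of $W_t$ on any one stratum differ by at most a constant $C_0$. In each stratum $Y$, independently, draw a paired sample from $(\rho_t|_Y,\Phi)$, where $C_0\Phi$ is $W_t$ minus its $\rho_t$-mean on $Y$. These points form $X_t$.

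The conditional mean of $\xi_t$ is zero. Each stratum receives a number of points equal to its mass, so

$$|\xi_t(u)|\le Cb^{k-1}\operatorname{Lip}(u).\tag{5}$$

By (2), $|\theta_a|\le Cb^{k-1}$, whereas $\mu_t$ has density at least $cb^k$. If $b$ is large enough, the asserted bounds on $\rho_t$ follow by induction on $t$.

After the last cell put $\rho_*=\mu_*-\sum_i\theta_{(*,i)}d_{(*,i)}$. This has mass $n$, and $\rho_*\ge\frac12\mu_*$ for large $N$. Apply Lemma 2 to $\rho_*/n$, in coordinates in which the cube of edge $cn^{1/k}$ mentioned above is the unit cube; here $\kappa$ depends only on $k$. This gives a set $X_*$ of $n$ points, with error $\xi_*=\sum_{x\in X_*}\delta_x-\rho_*$. We now have $N$ *preliminary points* $x_1,\dots,x_N$.

*Adjustment.* Put $\mathcal R(g)=\mathbf E\prod_{i=1}^Ng(x_i)$, the expectation including the choice of $z$. Let $g^*$ maximize $\mathcal R$ over the compact set of nonnegative functions of mean 1 that are constant on pixels. We shall prove that for large $N$

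$$\max|g^*-1|<1/H,\qquad(\max g^*)^N\le2.\tag{6}$$

Reweight the law of the preliminary points by the factor $\prod g^*(x_i)/\mathcal R(g^*)$. Since $\mathcal R(g^*)\ge\mathcal R(1)=1$, this factor is at most 2.

The monotone coupling of the distribution $g^*/H$ on $\{1,\dots,H\}$ with the uniform distribution defines a transition matrix carrying the former to the latter. By (6) the two distribution functions differ by less than $1/H$, so the matrix moves a pixel number by at most one. Move the pixel of each $x_i$ independently by this matrix, and draw $x_i^*$ uniformly in the new pixel, again independently. Our estimate is

$$J^*=\frac1N\sum_{i=1}^Nf(x_i^*).$$

**3. Error Analysis.** In proving inequalities such as (1) we may assume, by monotone approximation, that $g$ lies between two positive constants. For a number or vector $u$ put

$$\chi(u)=\frac{|u|^2}{1+|u|}.$$

This function is convex and increasing in $|u|$, and $\chi(\lambda u)\le\lambda^2\chi(u)$ for $\lambda\ge1$. We first show that a paired sample is dominated with something to spare.

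**LEMMA 3.** *For a paired sample from $(\rho,\Phi)$ and any vector $v$,*

$$\log\mathbf E\prod_{i=1}^wg(x_i)e^{v\cdot\Phi(x_i)}\le\rho(g-1)+w^2|v|^2-\tfrac1{36}\chi(\eta),$$

*where $\eta=|\bar\rho(g)-1|+|\bar\rho(g\Phi)|$.*

*Proof.* Let $\ell(v)=\log\bar\rho(ge^{v\cdot\Phi})$, and put $p=|\nabla\ell(v)|$, $p_0=|\nabla\ell(0)|$, $\alpha=\bar\rho(g)$. The left side equals $w\ell(v)+\log(1-p^2)$. The Hessian of $\ell$ is a covariance matrix of $\Phi$, so it lies between zero and the identity. Hence $\ell(v)\le\log\alpha+|v|p$ and $p_0\le p+|v|$. The left side is therefore at most

$$w\log\alpha+w|v|p-p^2\le w\log\alpha+\tfrac12w^2|v|^2-\tfrac12p^2\le w\log\alpha+w^2|v|^2-\tfrac14p_0^2 .$$

Since $\log\alpha\le\alpha-1-\frac12\chi(\alpha-1)$ and $w\ge2$, we have $w\log\alpha\le\rho(g-1)-\chi(\alpha-1)$. Finally $p_0\le1$, so $\eta=|\alpha-1|+\alpha p_0\le2|\alpha-1|+p_0$. This gives $\chi(\eta)\le9(\chi(\alpha-1)+p_0^2)$, and the lemma follows.

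Now fix $z$, and fix a function $g$ on $\Omega$ with mean $\bar g$. Put

$$\gamma_a=d_a(g),\qquad u_t=-\sum_a\gamma_ah_{ta}.$$

These do not depend on the sampled points. By (4) and the definition of $\rho_*$,

$$\rho_*(g-1)+\sum_t\rho_t(g-1)=N(\bar g-1)+\sum_t\xi_t(u_t),$$

and so

$$e^{-N(\bar g-1)}\prod_{i=1}^Ng(x_i)=\Big[e^{-\rho_*(g-1)}\prod_{x\in X_*}g(x)\Big]\prod_t\Big[e^{\xi_t(u_t)-\rho_t(g-1)}\prod_{x\in X_t}g(x)\Big].\tag{7}$$

Given all the cells, the first bracket has expectation at most $e^\tau$. We claim that, given the earlier stages, the logarithm of the expectation of the $t$th bracket is at most

$$Cb^{k-1}\sum_aL_{ta}\chi(\gamma_a)-cb^k\chi\Big(\int_{Q_t}(g-1)V_t\Big).\tag{8}$$

By (5), each term of $u_t$ with $|\gamma_a|>1$ contributes at most $Cb^{k-1}L_{ta}\chi(\gamma_a)$ to $\xi_t(u_t)$. The other terms together contribute $\sum_{x\in X_t}v\cdot\Phi(x)$, where $v$ has entries $-C_0L_{ta}^{1/2}\gamma_a/b$ in the corresponding places and zeros elsewhere. Apply Lemma 3 in each of the $b^k$ strata. The terms $w^2|v|^2$ add up to at most $Cb^{k-2}\sum_aL_{ta}\chi(\gamma_a)$.

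On a stratum $Y$, the bounded function $b^kV_t/\rho_t'$ equals its mean plus $C_0$ times a block of $\Phi$. Hence $b^k|\int_Y(g-1)V_t|\le C\eta_Y$, where $\eta_Y$ is the quantity $\eta$ of Lemma 3 for that stratum. By convexity,

$$\sum_Y\chi(\eta_Y)\ge cb^k\chi\Big(\int_{Q_t}(g-1)V_t\Big).$$

This proves the claim.

Next put $\Delta(g)=q^{-k}\int_\Omega(g-1)e$. Then

$$\sum_t\chi\Big(\int_{Q_t}(g-1)V_t\Big)\ge c\sum_a\chi(\gamma_a)+c\,\chi(\Delta(g)).\tag{9}$$

To see this, consider the three blocks of the integrals on the left. The first block consists of the numbers $\gamma_{(t,j)}$. The second block, divided by $|Q_t|$ and averaged over the last $n$ cells, is the vector $(\gamma_{(*,i)})_{i\le D}$; we use convexity and $n\ge D$. The third block, averaged over all cells, is $\Delta(g)$; we use convexity again.

The bounds (8) are not random, so we may take conditional expectations in (7) successively, beginning with the last stage. By (2) and (9), the sum of the bounds is at most

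$$(Cb^{k-1}-cb^k)\sum_a\chi(\gamma_a)-cb^k\chi(\Delta(g)).$$

We now fix $b$ so large that $cb^k\ge\max(Cb^{k-1},1)$ and the requirement following (5) is met. From here on constants may depend on $b$. Averaging over $z$, we obtain

$$\log\mathcal R(g)\le N(\bar g-1)+\tau-\chi(\Delta(g)).\tag{10}$$

Since $\mathcal R(g^*)\ge1$, (10) gives $\chi(\Delta(g^*))\le\tau$. The entries of $\Delta(g^*)$ are the values of $(g^*-1)/H$, so $\max|g^*-1|\le2H\sqrt\tau$ for large $N$. As $H\le\tau^{-1/5}$, (6) follows.

Given $g\ge0$, let $\tilde g(x)$ be the conditional mean of $g(x_i^*)$ when $x_i=x$. It is constant on pixels, and by the choice of the transition matrix $g^*\tilde g$ has mean $\bar g$. Since $\mathcal R$ is homogeneous of degree $N$ and $g^*$ is a maximizer,

$$\mathbf E\prod_{i=1}^Ng(x_i^*)=\frac{\mathcal R(g^*\tilde g)}{\mathcal R(g^*)}\le\bar g^{\,N}.$$

This is (1). For bounded $f$, put $g=e^{\lambda f/N}$ and expand both sides about $\lambda=0$. Both signs of $\lambda$ are allowed, so the first moments of $J^*$ and $J$ agree. The quadratic terms then compare the variances. Equality of the first moments says that the points have uniform intensity, and so both conclusions extend to unbounded $f$ by approximation. Thus we have:

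**THEOREM 1.** *For every $k$ and $N$ the rule is dominated. In particular $\mathbf Ee^{\lambda J^*}\le\mathbf Ee^{\lambda J}$ for every measurable real $f$ and every real $\lambda$. Moreover $\mathbf EJ^*=I$ for $f\in L^1(A)$, and $\sigma(J^*)\le\sigma(J)$ for $f\in L^2(A)$.*

We turn to the speed of convergence.

**THEOREM 2.** *If $f\in L^2(A)$, then $\sigma(J^*)=o(N^{-1/2})$ as $N\to\infty$.*

**THEOREM 3.** *Let $s\ge1$ be an integer. For every $f\in H^s(A)$ and every $N$,*

$$\sigma(J^*)\le C_s\|f\|_sN^{-1/2-s/k},\tag{11}$$

*and for each fixed $f\in H^s(A)$ the left side is $o(N^{-1/2-s/k})$. For $f\in C^s(A)$, every $N$ and every $\lambda\ge1$,*

$$\mathbf P\big(|J^*-I|>C_s\lambda\,\|f\|_{s,\infty}N^{-1/2-s/k}\big)\le4e^{-\lambda^2}.\tag{12}$$

We use two standard facts. The first is the Bramble–Hilbert inequality [17]: on a box $U$ with edges between $R$ and $2R$ there is a polynomial $P$ of degree less than $s$ with

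$$|f-P|_{j,U}\le C_sR^{s-j}|f|_{s,U}\qquad(j=0,1).\tag{13}$$

Taylor's formula gives the same in supremum norms. The second is the Hoeffding–Azuma inequality [18]: a sum of $j$ martingale differences, each bounded in modulus by $a$, exceeds $u>0$ with probability at most $\exp(-u^2/(2ja^2))$.

*Proof of Theorems 2 and 3.* Suppose that some random points satisfy $\mathbf E\prod g(x_i)\le e^{1+\rho(g-1)}$ for all $g\geq0$. Taking $g=1+\lambda u$, with $\lambda\uparrow1/\rho(u)$, gives

$$\mathbf E\sum u(x_i)\le e^2\rho(u)\qquad(u\ge0).\tag{14}$$

This applies conditionally to $X_*$, and by (10) to the whole set of preliminary points.

For $N<N_0(s)$, (11) follows from Theorem 1 and (12) is trivial, if $C_s$ is large enough. So let $r\ge s$. Let $J'$ be the average of $f$ over the preliminary points, taken first under their original law. By (4),

$$N(J'-I)=\sum_{t\text{ outer}}\xi_t(f_t)+\Xi(f),\qquad\Xi=\sum_{t\text{ inner}}\xi_t+\xi_*+\rho_*-\mu_*.\tag{15}$$

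For fixed $z$ the terms $\xi_t(f_t)$ are martingale differences. The number of points of $X_t$ and the density of $\rho_t$ are bounded, and $\xi_t(1)=0$. By Cauchy's inequality, $\mathbf E\,\xi_t(f_t)^2\le C\min_\alpha\int_{Q_t}(f_t-\alpha)^2$. By (3), the first sum in (15) thus has mean square at most

$$C_s|f|_{s,\Omega}^2=C_sq^{k-2s}|f|_s^2.$$

For the second term, note that $(\rho_*-\mu_*)(\phi_i)=-\sum_{t\text{ inner}}\xi_t(\phi_i)$. Hence $\Xi(P)=\xi_*(P)$ for every polynomial $P$ of degree at most $r$. Let $P$ be the projection of $f$, in $L^2(U_*)$, on the polynomials of degree less than $s$. Lemma 2 gives $|\Xi(P)|\le C_s\tau|f|_{0,\Omega}$.

Also $\Xi$ is the difference of two positive measures on $U_*$, each of mass at most $Cn$. For fixed $z$ their expectations have bounded densities, by (14) and the bounds on $\rho_t$ and $\theta_a$. Cauchy's inequality and (13) give

$$\mathbf E\big[\Xi(f-P)^2\mid z\big]\le C_sn^{1+2s/k}|f|^2_{s,U_*}.$$

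A given point lies in $U_*$ with probability at most $Cn/N$, and $n^{2+2s/k}\le N$. Averaging over $z$ therefore gives at most $C_s|f|^2_{s,\Omega}$. Since $q^k$ is comparable to $N$ and $\tau\le C_sN^{-s/k}$, we conclude that

$$\mathbf E(J'-I)^2\le C_s\|f\|_s^2N^{-1-2s/k}.$$

Reweighting at most doubles this quantity. To estimate the effect of the final move, let $u(x)$ be the conditional mean of $(f(x_i^*)-f(x))^2$ when $x_i=x$. Poincaré's inequality on pairs of consecutive pixels gives $\int_Au\le CG^{-2}|f|_1^2$. By Cauchy's inequality and (14), $\mathbf E(J^*-J')^2\le CG^{-2}|f|_1^2$. As $G$ grows faster than any power of $N$, (11) is proved.

Now let $\|f\|_{s,\infty}\le1$. By (3), each of the at most $q^k$ martingale differences in (15) is bounded by $C_sq^{-s}$. Their sum therefore exceeds $C_s\lambda q^{k/2-s}$ in modulus with probability at most $2e^{-\lambda^2}$. Taking for $P$ a Taylor polynomial on $U_*$, we find that with probability one

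$$|\Xi(f)|\le C_s(n^{1+s/k}q^{-s}+\tau)\le C_sq^{k/2-s}.$$

Reweighting at most doubles probabilities, and $|J^*-J'|\le C/G$. This proves (12).

Finally let $s\ge0$, $f\in H^s(A)$ and $\epsilon>0$. Write $f$ as the sum of a function in $H^{s+1}(A)$ and a function of norm at most $\epsilon$ in $H^s(A)$. Apply (11) with $s+1$ to the first. Apply (11) to the second, or Theorem 1 if $s=0$. We get $\limsup N^{1/2+s/k}\sigma(J^*)\le C_s\epsilon$, which completes both proofs.

It remains to prove the two lemmas of Section 2.

*Proof of Lemma 1.* Fix an outer cell $Q_t$. For $1\le p\le r$, take the point of the segment from $y_t$ to $z$ whose distance from $y_t$, in the maximum norm, is $2R_p$. Let $B_{tp}\subset\Omega$ be a cube of edge $R_p$ containing that point. Then $B_{tp}\subset U(y_t,3R_p)$, and every cell contained in $B_{tp}$ comes later than $Q_t$. Write $a\in B_{tp}$ when $d_a$ is a control of such a cell. There are at most $CR_p^k$ of these. Each point of $\Omega$ lies in $B_{tp}$ for at most $CR_p^k$ values of $t$.

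On the polynomials of degree at most $p$, modulo constants, put $\langle P,P'\rangle=\sum_{a\in B_{tp}}d_a(P)d_a(P')$. The largest first partial derivative of $P$ on $B_{tp}$ keeps its sign, and half its maximum modulus, on a subcube of edge $c_pR_p$. Hence, if $R_p$ is large in terms of $k$ and $p$,

$$\langle P,P\rangle\ge c_pR_p^k\sup_{B_{tp}}|\nabla P|^2.$$

Let $P_a$ represent the functional $d_a$ in this inner product. Since $\langle P_a,P_a\rangle=d_a(P_a)\le\sup|\nabla P_a|$, we have $\sup_{B_{tp}}|\nabla P_a|\le C_pR_p^{-k}$. Let $P_{pa}$ be the part of $P_a$ that is homogeneous of degree $p$ in $x-y_t$. Its coefficients are at most $C_pR_p^{1-p-k}$ in modulus. Define

$$T_pf=\sum_{a\in B_{tp}}d_a(f)P_{pa},\qquad\Lambda_0f=f,\qquad\Lambda_pf=\Lambda_{p-1}(f-T_pf).$$

If $P$ has degree at most $p$, then $\sum_a d_a(P)P_a=P$ modulo constants, so $T_pP$ is the homogeneous part of $P$ of degree $p$. Thus $T_p$ annihilates polynomials of lower degree. By induction, $\Lambda_p$ takes polynomials of degree at most $p$ to constants. Also

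$$\Lambda_pf=f-\sum_{i=1}^p\sum_{a\in B_{ti}}d_a(f)\,\Lambda_{i-1}P_{ia}.\tag{16}$$

We choose the $R_p$ successively so that on $Q_t$

$$\operatorname{Lip}(\Lambda_{p-1}P_{pa})\le2^{-p}R_p^{2-p-k}.\tag{17}$$

This is possible. By (16) and the earlier cases of (17), $\Lambda_{p-1}$ takes each monomial of degree $p$ in $x-y_t$ to a function whose Lipschitz constant on $Q_t$ is bounded in terms of $k,p,R_1,\dots,R_{p-1}$. So the left side of (17) is at most $C'R_p^{1-p-k}$, with $C'$ depending only on these quantities, and we take $R_p\ge2^pC'$.

Let $h_{ta}$ be the sum of $\Lambda_{p-1}P_{pa}$ over those $p\le r$ for which $a\in B_{tp}$. By (17) and the counts above, both sums in (2) are at most $C\sum_p2^{-p}R_p^{2-p}\le CR_1$. Moreover

$$f_t=\Lambda_rf=\Lambda_sf-\sum_{s<p\le r}\Lambda_{p-1}T_pf.$$

In each term on the right we may subtract from $f$ a polynomial $P$ of degree less than $s$, changing the term by at most a constant. For the first term choose $P$ by (13) on $U(y_t,3R_s)$. By (16) and (17), the distance of $\Lambda_sf$ from the constants in $L^2(Q_t)$ is at most $C_s|f|_{s,U(y_t,3R_s)}$. For $p>s$ choose $P$ by (13) on $B_{tp}$. Then on $Q_t$

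$$\operatorname{Lip}(\Lambda_{p-1}T_pf)\le C2^{-p}R_p^{2-p-k}\int_{B_{tp}}|\nabla(f-P)|\le C_s2^{-p}R_p^{-k/2}|f|_{s,B_{tp}},$$

since $s+1-p\le0$. Now $\sum_t|f|^2_{s,B_{tp}}\le CR_p^k|f|^2_{s,\Omega}$, and the boxes $U(y_t,3R_s)$ overlap at most $C_s$ times. Minkowski's inequality gives the first part of (3). The same argument in supremum norms gives the second.

*Proof of Lemma 2.* In this proof constants may depend on $k,r,\kappa$. We first construct a nearly dominated block of $m$ points whose vector of errors is close to a lattice point. We then combine blocks so that their lattice points cancel.

Let $\Psi$ be the vector of the $D$ nonconstant monomials, each centered with respect to $\mu$. Its first partial derivatives at interior points of the unit cube span $\mathbb R^D$, since no nontrivial combination of these monomials is constant. Hence the map $(x_1,\dots,x_D)\mapsto\sum\Psi(x_i)$ has rank $D$ at some interior point. Multiply $\Psi$ by a suitable constant, at least 1. By the implicit function theorem, the law of $\sum_{i\le D}\Psi(x_i)$ under $\mu^D$ is then at least $c$ times Lebesgue measure on some cube $\mathcal C$ of edge 4.

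For a probability measure $\nu$ write $\hat\nu(l)=\nu(e^{2\pi i\,l\cdot\Psi})$. Each nonconstant character with integer frequency integrates to zero over $\mathcal C$, so $|\hat\mu(l)|^D\le1-4^Dc$. Thus there is a constant $\alpha>0$ with

$$|\hat\mu(l)|\le1-3\alpha\qquad(l\in\mathbb Z^D,\ l\ne0).$$

Put $M=\lceil e^{\sqrt m}\rceil$ and $\epsilon=M^{-1/3}$, and take the Fejér kernel

$$F(y)=\prod_{j=1}^D\frac{\sin^2\pi My^j}{M\sin^2\pi y^j}=\sum_{\|l\|<M}F_l\,e^{2\pi i\,l\cdot y}.$$

Here $F_0=1$, $F_l\ge0$ and $\sum F_l=M^D$. For a block $\omega=(x_1,\dots,x_m)$ put $S=\sum\Psi(x_j)$. Let $\mathcal G$ be the set of blocks such that

(a) $|\sum_je^{2\pi i\,l\cdot\Psi(x_j)}|\le(1-2\alpha)m$ for all integer $l$ with $0<\|l\|<M$;

(b) $\|S-Z\|\le\epsilon$, where $Z=Z(\omega)$ is the point of $\mathbb Z^D$ nearest to $S$.

For every probability measure $\nu$,

$$\int_{\mathcal G}F(S)\,d\nu^m\le1+e^{-cm}.\tag{18}$$

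Indeed, if $|\hat\nu(l)|\le1-\alpha$ for all $0<\|l\|<M$, this follows from $\int F(S)\,d\nu^m=\sum F_l\hat\nu(l)^m$. Otherwise Hoeffding's inequality shows that (a) has $\nu^m$-probability at most $e^{-cm}$, while $F\le M^D=e^{O(\sqrt m)}$.

For $\nu=\mu$ the integral over all blocks is $1+O(e^{-cm})$. By Hoeffding's inequality and a union bound, the blocks violating (a) contribute $O(e^{-cm})$ to it. The function $MF(y)\sin^2\pi y^j$ is at most the Fejér kernel in the other variables, so $\int F(S)\sin^2(\pi S^j)\,d\mu^m\le2/M$. Hence the blocks violating (b) contribute $O(M^{-1}\epsilon^{-2})=O(\epsilon)$.

Let $\Pi$ be the probability measure on blocks proportional to $1_{\mathcal G}F(S)\mu^m$. Its normalizing factor is $1+O(\epsilon)$. If $\mu(g)=1$ and $\Gamma(\omega)=\prod_jg(x_j)$, then (18) with $\nu=g\mu$ gives

$$\Pi(\Gamma)\le1+C\epsilon.\tag{19}$$

Since $\mu(\Psi)=0$, we also have

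$$\int SF(S)\,d\mu^m=m\sum_{l\ne0}F_l\,\mu(\Psi e^{2\pi i\,l\cdot\Psi})\,\hat\mu(l)^{m-1}=O(e^{-cm}).$$

As $|S|\le Cm$, it follows that $|\Pi(Z)|\le Cm\epsilon$.

Let $p_\zeta$ be the $\Pi$-probability that $Z=\zeta$. By the pigeonhole principle there is $\zeta_0\in\mathbb Z^D$ such that, with $\mu^m$-probability at least $cm^{-D}$, the center of the cube $\mathcal C+\sum_{i>D}\Psi(x_i)$ is within $1/2$ of $\zeta_0$ in the maximum norm. For $1\le j\le D$ let $\zeta_j$ be $\zeta_0$ plus the $j$th coordinate vector. On that event the cube contains the unit cubes centered at $\zeta_0,\dots,\zeta_D$, and $F$ has integral 1 over each of them. Integrating first over $x_1,\dots,x_D$, and allowing $O(\epsilon)$ for the complement of $\mathcal G$, we obtain

$$p_{\zeta_j}\ge cm^{-D}\qquad(0\le j\le D).$$

We now draw $K=m^{3D+3}$ blocks, which makes $n$ points. For $p_\zeta>0$ let $\Pi_\zeta$ be $\Pi$ conditioned on $Z=\zeta$. Put $n_\zeta=\lfloor Kp_\zeta\rfloor$, except that $n_{\zeta_0}=\lfloor Kp_{\zeta_0}\rfloor-2$. Then $n_{\zeta_j}\ge cm^{2D+3}$ for $0\le j\le D$. The measure $\rho=K\Pi-\sum n_\zeta\Pi_\zeta$ is positive and has integer mass $w$, with $2\le w\le Cm^D$.

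Draw a paired sample $\omega_1,\dots,\omega_w$ from $(\rho,\Phi)$, where $\Phi=(Z-\bar\rho(Z))/(C_1m)$ and $C_1$ is chosen so that $|\Phi|\le1$. Put

$$T=\sum_iZ(\omega_i)+\sum_\zeta n_\zeta\zeta=C_1m\sum_i\Phi(\omega_i)+K\Pi(Z).$$

This is an integer vector with $|T|\le Cm^{D+1}$. Next draw $n_\zeta$ independent blocks from each $\Pi_\zeta$, with these changes: draw $n_{\zeta_j}-T^j$ from $\Pi_{\zeta_j}$ for $1\le j\le D$, and $n_{\zeta_0}+\sum_jT^j$ from $\Pi_{\zeta_0}$. For large $m$ these numbers are positive. There are $K$ blocks in all, and their values of $Z$ add up to zero. By (b), the error on every monomial is at most $K\epsilon\le\tau$.

It remains to bound the expectation of $\prod g$. By homogeneity and the inequality $\mu(g)^n\le e^{n\mu(g-1)}$, we may assume $\mu(g)=1$. Put $\Gamma_\zeta=\Pi_\zeta(\Gamma)$ and $v^j=\log(\Gamma_{\zeta_0}/\Gamma_{\zeta_j})$. Then

$$\mathbf E\prod_{i=1}^ng(x_i)=\Big(\prod_\zeta\Gamma_\zeta^{n_\zeta}\Big)\,\mathbf E\Big[e^{v\cdot T}\prod_{i=1}^w\Gamma(\omega_i)\Big].$$

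We have $e^u-1-u\ge\frac12\chi(u)$ for real $u$, and $|\log\Gamma_{\zeta_j}|\ge c|v|$ for at least one $j$. So the logarithm of the first factor is at most

$$\sum_\zeta n_\zeta(\Gamma_\zeta-1)-cm^{2D+3}\chi(v).$$

For the second factor, apply Lemma 3 with the vector $C_1mv$ if $|v|\le1$. If $|v|>1$, use $|v\cdot T|\le Cm^{D+1}|v|$ and apply Lemma 3 with the zero vector. In either case its logarithm is at most

$$\rho(\Gamma-1)+Cm^{2D+2}\chi(v)+CKm\epsilon.$$

For large $m$ the two bounds add up to at most $K\Pi(\Gamma-1)+CKm\epsilon$. By (19) this is at most $CKm\epsilon\le\tau$, and the lemma is proved.

**4. Examples.** We have made no machine calculations. Table I records what the theorems give for the two integrands tested in [1], both with $k=4$.

TABLE I

| Integrand | $\sigma(J)$ | $\sigma(J'')$ | $\sigma(J^*)$ |
|---|---|---|---|
| Indicator of the unit ball | order $N^{-1/2}$ | $O(N^{-5/8})$ | $O(N^{-5/8})$ |
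| $\exp(x^1x^2x^3x^4)-1$ | order $N^{-1/2}$ | order $N^{-3/4}$ | $O(N^{-p})$ for every $p$ |

In the first row, the entry for $J''$ holds because only $O(N^{3/4})$ of Haber's cubes meet the sphere. For $J^*$, replace the jump by a linear ramp of width $\delta=N^{-1/4}$. The new function has norm $O(\delta^{-1/2})$ in $H^1$ and differs from the old by $O(\delta^{1/2})$ in $L^2$, so Theorems 3 and 1 give the entry. Theorem 1 also gives $\mathbf P(|J^*-I|\ge\epsilon)\le2e^{-2N\epsilon^2}$ for this integrand, for every $N$. The second row follows from Haber's theorem and Theorem 3.

**5. Discussion.** One might hope to avoid the feedback by placing a few suitably dependent points in each subcube, as in [4]. Under (1) this cannot improve Haber's exponent.

**THEOREM 4.** *The points of a dominated rule, taken in random order, have a joint density bounded by $N^N/N!$. In particular the rule integrates a given nonconstant polynomial exactly with probability zero. If a dominated rule places exactly $p$ points in each of $N/p$ congruent subcubes partitioning $A$, independently for different subcubes, then for $f(x)=x^1$ its variance is at least*

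$$\frac1{12}\Big(\frac{p!}{p^p}\Big)^2p^{2/k-1}N^{-1-2/k}.$$

*Proof.* Let $B_1,\dots,B_N$ be cubes of volume $\delta$ from a regular partition of $A$, the distinct ones occurring with multiplicities $n_1,n_2,\dots$. Apply (1) to $g=(N\delta)^{-1}\sum_i1_{B_i}$. The probability that the points occupy these cubes with these multiplicities is at most $(N\delta)^N/\prod n_j^{n_j}$. A random ordering matches the given one with probability $\prod n_j!/N!$. So $B_1\times\dots\times B_N$ has probability at most $\delta^NN^N/N!$, and the bound on the density follows. The second assertion holds because the level sets of a nonconstant polynomial have measure zero.

In the last assertion the rule in each subcube is itself dominated, as one sees by extending $g$ outside the subcube by its mean value. After rescaling the subcube to unit size, the sum of the first coordinates of its points has density at most $p^p/p!$. Its variance is therefore at least $\frac1{12}(p!/p^p)^2$. Scaling back, adding over the subcubes and dividing by $N^2$ completes the proof.

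The full procedure is not a practical one. We have not estimated $b$ or $N_0(r)$, the constants in Theorem 3 will be large, and we have no efficient way of finding $g^*$. As with Haber's method, $N$ must be chosen in advance.

For limited smoothness there is a simple version. Fix $r$, and omit the reserve, the pixels and the adjustment. What remains is explicit and takes a bounded expected amount of work per point, for fixed $k$ and $r$. The proof of (10) now gives $\log\mathcal R(g)\le N(\bar g-1)$, so this rule is dominated too. In (15), $\Xi$ becomes the sum of the $\xi_t$ over the inner cells. The terms $\xi_t(f)$ are martingale differences, of variance at most $C|f|^2_{1,Q_t}$ by Poincaré's inequality, and each cell is inner with probability at most $C_r/N$. For $1\le s\le r$ the standard deviation is therefore at most

$$C_r\|f\|_s\,\big(N^{-1/2-s/k}+N^{-1-1/k}\big),$$

which is of optimal order when $s\le1+k/2$.

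Finally, (1) compares exponential moments, and with them the confidence bounds derived from such moments. We do not assert that each tail probability of $J^*$ is at most the corresponding tail probability of $J$.

**6. Conclusion.** Stratified sampling can replace simple Monte-Carlo without any study of the integrand, because it keeps the variance and the exponential error bounds of the simple method. We have shown that this safety does not limit the order of convergence on the classes $H^s$ and $C^s$. For every number of points, one equally weighted rule keeps these bounds with unchanged constants and has the optimal order for every integer $s\ge1$. It remains open whether this can be done with constants small enough for routine use.

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.

2. N. ANARI, V. JAIN, F. KOEHLER, H. T. PHAM & T.-D. VUONG, "Entropic independence I," arXiv:2106.04105.

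3. N. S. BAKHVALOV, "On the approximate calculation of multiple integrals," 1959; English transl., *J. Complexity*, v. 31, 2015, pp. 502–516.

4. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397; "Stochastic quadrature formulas," *ibid.*, v. 23, 1969, pp. 751–764.

5. N. CHOPIN & M. GERBER, "Higher-order stochastic integration through cubic stratification," arXiv:2210.01554.

6. D. KRIEG & E. NOVAK, "A universal algorithm for multivariate integration," arXiv:1507.06853.

7. R. J. KUNSCH & D. RUDOLF, "Optimal confidence for Monte Carlo integration of smooth functions," arXiv:1809.09890.

8. R. J. KUNSCH, "Linear Monte Carlo quadrature with optimal confidence intervals," arXiv:2309.09059.

9. A. B. OWEN, "Scrambled net variance for integrals of smooth functions," *Ann. Statist.*, v. 25, 1997, pp. 1541–1562.

10. J. DICK, "Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands," *Ann. Statist.*, v. 39, 2011, pp. 1372–1398.

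11. A. B. OWEN & Z. PAN, "Gain coefficients for scrambled Halton points," arXiv:2308.08035.

12. C. LEMIEUX, "Negative dependence, scrambled nets, and variance bounds," *Math. Oper. Res.*, v. 43, 2018, pp. 228–251.

13. L. GOLDSTEIN, Y. RINOTT & M. SCARSINI, "Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators," *Bernoulli*, v. 17, 2011, pp. 592–608.

14. I. DAUBECHIES & R. DEVORE, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, v. 158, 2003, pp. 679–710.

15. R. DWIVEDI, O. N. FELDHEIM, O. GUREL-GUREVICH & A. RAMDAS, "The power of online thinning in reducing discrepancy," *Probab. Theory Related Fields*, v. 174, 2019, pp. 103–131.

16. E. EZEUNALA, A. V. JHA & H. JIANG, "Quasi-Monte Carlo beyond Hardy-Krause II: $(1+\varepsilon)n$ samples suffice," arXiv:2609.10921.

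17. T. DUPONT & R. SCOTT, "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, v. 34, 1980, pp. 441–463.

18. W. HOEFFDING, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, v. 58, 1963, pp. 13–30; K. AZUMA, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, v. 19, 1967, pp. 357–367.
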